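\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ds}{\delta_\Sigma}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{How Much a Bounding Function Can Gain in Estimating the Signal
Proportion Under Arbitrary Gaussian Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bound estimators of the signal proportion subtract a bounding function
from the empirical tail of the test statistics. For dependent statistics, Jeng
proposed to combine two such functions, the null tail probability and its square
root. We determine how much any other non-increasing choice can gain when the
statistics are jointly normal with an arbitrary known correlation matrix. Up to
logarithmic factors, the null fluctuation of the number of two-sided exceedances
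is the expected Frobenius norm of the correlation matrix of the exceeding
variables, and it decays at a rate between those of Jeng's two functions. In the
rare and weak signal model, with bounding sequences set at the null quantile plus
a vanishing relative margin, this gives the exact phase boundary of the family
and a description of all boundaries that occur. The best bounding function
reduces the required squared signal intensity by a factor of at most two. Weak
equal correlation attains this factor, and no finite list of non-increasing
functions fixed in advance has a smaller worst-case factor. Each boundary that
occurs is, for suitable correlation matrices, a barrier for all lower confidence
bounds.
\end{abstract}

\section{Introduction}

Suppose that a small proportion $\pi$ of $p$ test statistics carry a signal. A
lower confidence bound for $\pi$ can be informative even when no single signal can
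be identified. \cite{MR06} obtained such bounds by comparing the empirical tail of
the statistics with a band around the null tail. The shape of the band is called
the bounding function, and its scale is called the bounding sequence. Under
independence, they recommended the standard deviation of the empirical tail as the
shape.

\cite{Jeng21} extended the construction to arbitrary covariance dependence. She
studied the bounding functions $[\bar\Phi(t)]^\theta$, where $\bar\Phi$ is the
normal tail, and controlled their bounding sequences through the mean absolute
correlation (MAC). Her sufficient conditions favor $\theta=1/2$ under weak
dependence and $\theta=1$ under strong dependence, which led her to the larger of
the two estimators, $\hat\pi_{adap}$. \citet[Proposition 3.1]{BJ25} found the
phase boundary of a discretized version of $\hat\pi_{adap}$ whose bounding
sequences are set at these theoretical upper bounds. In practice, however, the
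bounding sequence is simulated from the actual joint null distribution, and any
shape can be used. Shapes learned from resampled data appear in the related work on
false discovery envelopes \citep{Mein06,BTN22}; see also \cite{BNR20}. To our
knowledge, neither the best shape for a general correlation matrix nor the largest
possible gain over $\hat\pi_{adap}$ has been determined.

One obstacle is that the available formulas for correlated counts describe their
variance \citep{Efron10,AS15}, whereas a bounding sequence is a quantile. Far in
the tail, the variance can be dominated by rare events that a quantile ignores.
Section~\ref{sec:examples} gives two matrices with asymptotically the same MAC and
the same variance at every threshold, whose best boundaries differ by a factor of
two.

In this paper, we work with jointly normal statistics and replace the variance by
the expected Frobenius norm of the correlation matrix of the variables that exceed
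the threshold. For every correlation matrix, this quantity gives the size of the
null fluctuation up to a power of $\log p$. Up to the same kind of factor, it
decays no faster than $\bar\Phi(t)$ and no slower than $[\bar\Phi(t)]^{1/2}$.
Jeng's two functions are thus the extreme shapes, and every intermediate pattern
of decay exponents occurs.

We then take $\pi=p^{-\gamma+o(1)}$ and a common signal mean $\sqrt{2r\log p}$. We
find the smallest $r$ at which some non-increasing bounding function recovers
$\pi$, passing to a subsequence of the correlation matrices if necessary. This
value is at least half of what $\hat\pi_{adap}$ needs, and weak equal correlation
attains the half. Adding finitely many prespecified non-increasing functions to
$\hat\pi_{adap}$ does not reduce the worst-case factor. The negative statements
assume that the bounding sequence is at least $1+1/\log p$ times the exact null
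quantile.

These results concern the family of estimators. For particular matrices, other
methods can do better by using the form of the signal distribution
\citep{CJL07,CV19} or by removing factors \citep{BJ25}. We show, however, that
each boundary of the family is, for suitable known correlation matrices, a barrier
for every lower confidence bound.

Section~\ref{sec:method} states the results, Section~\ref{sec:examples} applies
them to specific dependence structures, and Section~\ref{sec:conclusion} discusses
their limits. The proofs are in the Appendix.

\section{Method and Theory}\label{sec:method}

Let $I_1\subset\{1,\dots,p\}$ index the signals, let $I_0$ be its complement, and
put $\pi=|I_1|/p$. We observe
\begin{equation}\label{model}
Z_j=A\cdot1\{j\in I_1\}+W_j,\qquad (W_1,\dots,W_p)\sim N_p(0,\Sigma),
\end{equation}
where $p\ge3$, $A>0$, and $\Sigma$ is a known, possibly singular, correlation
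matrix. Write $u(t)=2\bar\Phi(t)$ and fix a level $\alpha\in(0,1/2)$.

\subsection{The estimators and their calibration}

For $I\subset\{1,\dots,p\}$ and $t\ge0$, define
\[
N_I(t)=p^{-1}\sum_{j\in I}\big(1\{|W_j|>t\}-u(t)\big),\qquad
M_I(t)=\sup_{s\ge t}|N_I(s)|.
\]
We omit the subscript when $I=\{1,\dots,p\}$. A \emph{bounding function} is a
deterministic, positive, non-increasing function $\delta$ on $(0,\infty)$. It may
depend on $p$ and $\Sigma$. With $\bar F_p(t)=p^{-1}\sum_j1\{|Z_j|>t\}$, the family
in \cite{Jeng21} is given by
\begin{equation}\label{def:est}
\hat\pi_\delta=\sup_{t>0}\frac{\bar F_p(t)-u(t)-c_{p,\delta}\,\delta(t)}{1-u(t)},
\qquad V_{p,\delta}=\sup_{t>0}\frac{|N(t)|}{\delta(t)},
\end{equation}
where the bounding sequence $c_{p,\delta}$ is at least the $(1-\alpha)$ quantile
$c^0_{p,\delta}$ of $V_{p,\delta}$. We only consider $\delta$ for which this
quantile is finite. We call $c_{p,\delta}$ \emph{calibrated} if, for large $p$,
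\begin{equation}\label{calib}
(1+1/\log p)\,c^0_{p,\delta}\le c_{p,\delta}\le p^{o(1)}c^0_{p,\delta}.
\end{equation}
Let $\hat\pi_\theta$ be the estimator with $\delta=\bar\Phi^{\,\theta}$, and let
$\hat\pi_{adap}=\max\{\hat\pi_{1/2},\hat\pi_1\}$.

\subsection{Null fluctuation under arbitrary correlation}

Define
\begin{equation}\label{def:ds}
R(t)=\frac1p\Big(\sum_{i,j}\Sigma_{ij}^2\,1\{|W_i|>t,\ |W_j|>t\}\Big)^{1/2},
\qquad \ds(t)=E\,R(t).
\end{equation}
Thus $pR(t)$ is the Frobenius norm of the submatrix of $\Sigma$ indexed by the null
exceedances. The function $\ds$ is positive and non-increasing, and
$\ds(t)\le u(t)$. The number $\ds(0)^2$ is the mean squared correlation, which lies
between $1/p$ and the MAC.

Below, $L_p=C(\log p)^C$ for a sufficiently large universal constant $C\ge1$.

\begin{theorem}\label{thm:fluct}
The following hold for every $p\ge3$ and every correlation matrix $\Sigma$.
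\begin{enumerate}[(i)]
\item For all $t\ge1$, $\;L_p^{-1}\ds(t)\le E|N(t)|\le L_p\,\ds(t)$.
\item For every $\epsilon\in(0,1)$ and every fixed index set $I$, each of the events
\[
\big\{M_I(t)\le\epsilon^{-1}L_p\,\ds(t)\text{ for all }t\ge0\big\},\qquad
\big\{M(t)\ge\epsilon L_p^{-1}\ds(t)\text{ for all }t\ge0\big\}
\]
has probability at least $1-\epsilon-1/p$.
\end{enumerate}
\end{theorem}

Since $\delta$ is non-increasing, $V_{p,\delta}=\sup_{t>0}M(t)/\delta(t)$. Part (ii)
therefore determines the null quantile of every bounding function up to logarithmic
factors. For $p>2/\alpha$,
\begin{equation}\label{eq:quantile}
\frac{1-\alpha}{2L_p}\,\Lambda_\delta\le c^0_{p,\delta}\le
\frac{2L_p}{\alpha}\,\Lambda_\delta,\qquad\text{where }
\Lambda_\delta=\sup_{t>0}\frac{\ds(t)}{\delta(t)}.
\end{equation}
In particular, $\ds$ gives the narrowest band at all thresholds at once, up to such
factors. The next result restricts its shape.

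\begin{theorem}\label{thm:decay}
For every $p\ge3$, every correlation matrix $\Sigma$, and all $0\le s\le t$,
\[
L_p^{-1}\,\frac{u(t)}{u(s)}\le\frac{\ds(t)}{\ds(s)}
\le L_p\Big(\frac{u(t)}{u(s)}\Big)^{1/2}.
\]
\end{theorem}

Put $t_q=\sqrt{2q\log p}$. We say that a sequence $\Sigma=\Sigma_p$ has
\emph{profile} $d$ if $\ds(t_q)=p^{-d(q)+o(1)}$ for each $q\in[0,1]$. Let
$\mathcal D$ be the class of functions $d$ on $[0,1]$ such that
\begin{equation}\label{def:D}
d(1)=1\qquad\text{and}\qquad
\frac12\le\frac{d(q')-d(q)}{q'-q}\le1\quad\text{for all }q<q'.
\end{equation}

\begin{theorem}\label{thm:profile}
Every sequence of correlation matrices has a subsequence with a profile. Every
profile belongs to $\mathcal D$, and the convergence defining it is uniform in $q$.
Conversely, every $d\in\mathcal D$ is the profile of some sequence.
\end{theorem}

We write $\eta=2d(0)\in[0,1]$, so that the mean squared correlation is
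$p^{-\eta+o(1)}$. By (\ref{def:D}),
\begin{equation}\label{eq:sandwich}
\max\Big\{q,\ \frac{\eta+q}2\Big\}\le d(q)\le
\min\Big\{\frac\eta2+q,\ \frac{1+q}2\Big\}.
\end{equation}

\subsection{The phase boundary of the family}

We use the rare and weak parameterization of \cite{DJ04}:
\begin{equation}\label{param}
\pi=p^{-\gamma+o(1)},\quad\gamma\in(0,1),\qquad A=\sqrt{2r\log p},\quad r>0.
\end{equation}
An estimator \emph{succeeds} if $P(\hat\pi>(1-\epsilon)\pi)\to1$ for every
$\epsilon>0$. It \emph{fails} if $\liminf P(\hat\pi\le\epsilon\pi)>0$ for every
$\epsilon>0$. It has \emph{boundary} $r^*$ if, for every sequence of signal sets
obeying (\ref{param}), it succeeds when $r>r^*$ and fails when $r<r^*$. For a
sequence with profile $d$, define
\[
r_\Sigma(\gamma)=\min\{q\in[0,1]:d(q)\ge\gamma\}.
\]

\begin{theorem}\label{thm:boundary}
Consider (\ref{model}) and (\ref{param}). Let $\Sigma_p$ have profile $d$, and let
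all bounding sequences be calibrated.
\begin{enumerate}[(i)]
\item If $r<r_\Sigma(\gamma)$, then for every sequence of bounding functions and
every $\epsilon>0$,
\[
\liminf P(\hat\pi_\delta\le\epsilon\pi)\ge1-\alpha.
\]
This part needs only the left inequality in (\ref{calib}).
\item The estimator with $\delta=\ds$ has boundary $r_\Sigma(\gamma)$. For this
estimator the choice $c_{p,\delta}=L_p^2$ is calibrated, and it gives
$P(\hat\pi_\delta\le\pi)\ge1-1/L_p-1/p$ whatever the values of the signal variables.
With this choice, $\hat\pi_\delta/\pi\to1$ in probability when $r>r_\Sigma(\gamma)$.
\item For $\theta\in(0,1]$, the estimator $\hat\pi_\theta$ has boundary
\[
r_\theta(\gamma)=\frac1\theta\Big(\gamma-\min_{0\le q\le1}\{d(q)-\theta q\}\Big)_+ .
\]
The estimator $\hat\pi_{adap}$ has boundary
$r_{adap}(\gamma)=\min\{\gamma,(2\gamma-\eta)_+\}$.
\end{enumerate}
\end{theorem}

The optimal function $\ds$ does not depend on $\gamma$ or $r$. By
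Theorem~\ref{thm:profile}, the possible curves $r_\Sigma$ are exactly those that
vanish up to some point and then rise to $(1,1)$ with slopes between $1$ and $2$.
The curve $r_{adap}$ corresponds to the left side of (\ref{eq:sandwich}). Thus, even
when it is calibrated under the actual $\Sigma$, the estimator $\hat\pi_{adap}$
behaves as if $\Sigma$ were the least favorable matrix with the same $\eta$.

The proof of (i) also covers estimators that maximize over a finite set of
thresholds in $[1,\infty)$, when the bounding sequence comes from Markov's
inequality, that is, $c_{p,\delta}\ge EV_{p,\delta}/\alpha$. For these, $\delta$
need not be monotone.

Next we show that no method can guarantee a better boundary over all matrices with
a given profile.

\begin{theorem}\label{thm:all}
For every $d\in\mathcal D$, there is a sequence $\Sigma_p$ with profile $d$ and the
following property. Let $\hat\pi$ be any function of $Z$ and $\Sigma_p$ such that
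$P(\hat\pi>0)\le\alpha$ when there are no signals. If $\gamma\in(0,1)$ and
$0<r<r_\Sigma(\gamma)$, then there are signal sets obeying (\ref{param}) for which
$P(\hat\pi>0)\le\alpha+o(1)$.
\end{theorem}

\subsection{The largest gain over the adaptive estimator}

\begin{theorem}\label{thm:two}
Assume the setting of Theorem~\ref{thm:boundary}, and put
$\rho_*=\limsup_p\max_{i\ne j}|\Sigma_{ij}|$.
\begin{enumerate}[(i)]
\item For all $\gamma\in(0,1)$,
$\;r_\Sigma(\gamma)\le r_{adap}(\gamma)\le2r_\Sigma(\gamma)$.
\item We have $r_\Sigma(\gamma)\le\max\{0,\,(1+\rho_*)(\gamma-\eta/2),\,2\gamma-1\}$,
with equality if $\rho_*=0$. In particular, if $\rho_*<1$ and
$\eta/2<\gamma\le\eta<1$, then $r_\Sigma(\gamma)<r_{adap}(\gamma)$. If $\rho_*=0$
and $\eta/2<\gamma\le\min\{\eta,1-\eta/2\}$, then
$r_{adap}(\gamma)=2r_\Sigma(\gamma)>0$.
\item Fix $k$ with $k\alpha<1$. Let $\delta_1,\dots,\delta_k$ be bounding functions
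that may depend on $p$ but not on $\Sigma$, with bounding sequences calibrated under
the actual $\Sigma$. For every $\kappa\in(1,2)$, there are a sequence of equal
correlation matrices and a $\gamma$ with $r_\Sigma(\gamma)>0$ such that
$\max_i\hat\pi_{\delta_i}$ fails along a subsequence at $r=\kappa\,r_\Sigma(\gamma)$.
\end{enumerate}
\end{theorem}

When $A^2$ is proportional to the sample size, the theorem says that the choice of
bounding function can save up to half of the sample needed by $\hat\pi_{adap}$, and
no more.

\section{Examples}\label{sec:examples}

In all examples, $0<\eta<1$ and $\gamma>\eta/2$.

\begin{enumerate}[(a)]
\item {\bf Equal correlation.} Let $\Sigma_{ij}=p^{-\eta/2}$ for $i\ne j$. Then
$\rho_*=0$, and the profile is the right side of (\ref{eq:sandwich}). Hence
$r_\theta=(\gamma-\min\{\eta/2,1-\theta\})/\theta$, which is uniquely minimized at
$\theta=1-\eta/2$. Every exponent in $(1/2,1)$ is therefore the unique best exponent
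for some sequence of matrices. For $\eta=\gamma=2/3$, the boundaries are as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline\hline
Bounding function & $\bar\Phi^{1/2}$ & $\bar\Phi$ & $\bar\Phi^{2/3}$ & $\ds$\\
Boundary & $2/3$ & $2/3$ & $1/2$ & $1/3$\\
\hline
\end{tabular}
\end{center}

\item {\bf Block correlation.} Take $\lfloor p^\eta\rfloor$ independent blocks of
nearly equal size, with correlation $0.5$ inside each block. Then
$r_\Sigma\le\max\{\frac34(2\gamma-\eta),2\gamma-1\}$, while $r_{adap}=2\gamma-\eta$
for $\gamma\le\eta$.

\item {\bf Same variances, different boundaries.} Let the first matrix consist of
$n=\lfloor p^\eta\rfloor$ independent blocks of identical variables, of nearly equal
size. Then $\ds(t)$ is of order $n^{-1}E\sqrt B$, where $B$ is binomial with
parameters $n$ and $u(t)$. This is of order $\min\{u(t),\sqrt{u(t)/n}\}$, so the
profile is the left side of (\ref{eq:sandwich}). Let the second matrix have one
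block of $\lfloor p^{1-\eta/2}\rfloor$ identical variables, with all other variables
independent. Then $\ds(t)\le p^{-\eta/2}u(t)+\sqrt{u(t)/p}$, so the profile is the
right side of (\ref{eq:sandwich}). Both matrices have MAC $\sim p^{-\eta}$ and
$\mathrm{Var}\,N(t)\sim p^{-\eta}u(t)(1-u(t))$ at every $t>0$. Yet for
$\gamma\le\min\{\eta,1-\eta/2\}$, their boundaries $r_\Sigma(\gamma)$ differ by a
factor of two.
\end{enumerate}

\section{Conclusion and Discussion}\label{sec:conclusion}

For jointly normal statistics, the function $\ds$ determines the phase boundary of
the calibrated family. Its decay lies between the two rates used by
$\hat\pi_{adap}$, and this limits the gain over that estimator to a sharp factor of
two.

The results are exact at the level of exponents. We have not optimized the powers of
$\log p$, and we make no claim about the size of the gain at moderate $p$. The
margin in (\ref{calib}) avoids the question of whether $V_{p,\delta}$ can
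concentrate extremely tightly at its quantile. We do not know whether the margin can
be removed in general, although Theorems~\ref{thm:fluct}--\ref{thm:profile} and
\ref{thm:all} do not involve it. Finally, the bands in (\ref{def:est}) are symmetric
about the null mean $u(t)$. Bands with another center are not covered by
Theorem~\ref{thm:boundary}(i).

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

Write $\ell=\log p$. The letter $C$ denotes universal constants, and $a\lesssim b$
means $a\le C\ell^Cb$. Let $\xi$ be standard normal with density $\phi$, and let
$X,X'$ be independent standard normal vectors in $\mathbb R^p$. Choose unit vectors
$v_j$ with $\langle v_i,v_j\rangle=\Sigma_{ij}$, and take $W_j=\langle v_j,X\rangle$.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a
matrix or array. For $y\in\mathbb R^p$, put
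\[
[y]=\Big\|p^{-1}\sum_jy_jv_jv_j^\top\Big\|
=p^{-1}\Big(\sum_{i,j}\Sigma_{ij}^2y_iy_j\Big)^{1/2}.
\]
This is a seminorm, and $[y]\le[y']$ whenever $0\le y\le y'$ coordinatewise. Also
$R(t)=[(1\{|W_j|>t\})_j]$, and the indicator of an index set $J$ satisfies
$[1_J]\le|J|/p$.

We use $u(t)\le e^{-t^2/2}\le C(1+t)u(t)$ for $t\ge0$. Define $T$ by $u(T)=1/(2p)$,
so that $1<T\le2\sqrt\ell$. We also use three classical results.
\begin{enumerate}[(F1)]
\item If $B\subset\mathbb R\times\mathbb R^p$ is convex, then
$y\mapsto P((y,X)\in B)$ is log-concave \citep{Prek73}.
\item If $K$ is a Borel set with $P(X\in K)\ge1/2$, then
$P(\mathrm{dist}(X,K)\ge y)\le\bar\Phi(y)$ for $y>0$ \citep{Borell75}.
\item For independent centered $Y_i$ and $1\le\beta\le2$,
$E|\sum_iY_i|^\beta\le2\sum_iE|Y_i|^\beta$ \citep{vBE65}.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:fluct}}

We need three lemmas, which are proved in the next three subsections.

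\begin{lemma}\label{lem:mono}
For $0\le s\le t$, $\;\ds(t)\ge\bar\Phi(t)e^{s^2/2}\ds(s)$. Consequently,
\begin{equation}\label{eq:mono}
e^{(s^2-t^2)/2}\ds(s)\le C(1+t)\ds(t),\qquad\text{and}\qquad
\ds(t)\ge p^{-3/2}/4\ \text{ if }t\le T.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:upper}
For $0\le t\le T$ and every $I$, $\;EM_I(t)\lesssim\ds(t)$.
\end{lemma}

\begin{lemma}\label{lem:convex}
Let $S_t=(2p)^{-1}\sum_j(|W_j|-t)_+^2$ and $m(t)=E|S_t-ES_t|$. For $0\le t\le T$, we
have $\ds(t)\lesssim m(t)$, and $P(|S_t-ES_t|<\epsilon\,m(t))\le6\epsilon$ for all
$\epsilon>0$.
\end{lemma}

\emph{Large thresholds.} Let $t\ge T$. The fraction of exceedances is either $0$ or
at least $1/p\ge2u(t)$, so $|N(t)|\ge u(t)$ always. Moreover, $M_I(t)$ is at most
that fraction plus $u(t)$, so $EM_I(t)\le2u(t)$. Lemma~\ref{lem:upper} now gives
$u(T)\lesssim\ds(T)$, and Lemma~\ref{lem:mono} with $s=T$ gives
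\begin{equation}\label{eq:far}
u(t)\lesssim\ds(t)\le u(t)\le|N(t)|,\qquad t\ge T.
\end{equation}
This proves (i) for $t\ge T$. For $t\le T$, the upper bound in (i) follows from
Lemma~\ref{lem:upper}.

\emph{Lower bound in (i).} By Lemma~\ref{lem:convex} and (\ref{eq:mono}),
$m(t)\ge p^{-C}$ on $[0,T]$. We may therefore fix $T_1=C_1\sqrt\ell$, with a universal
$C_1\ge2$, such that $e^{-T_1^2/2}\le m(t)/4$ on $[0,T]$. Note that
\begin{equation}\label{eq:S}
S_t-ES_t=\int_t^\infty(s-t)N(s)\,ds,\qquad
\int_{T_1}^\infty s\,u(s)\,ds\le e^{-T_1^2/2}.
\end{equation}
Fix $t\in[1,T]$. As a function of $X$, $S_t$ is even and convex, so
$K=\{x:S_t(x)\le ES_t\}$ is symmetric and convex. Put $D(s)=-E[N(s)1_K(X)]$. Then
$m(t)=2\int_t^\infty(s-t)D(s)\,ds$.

The vector $X-W_jv_j$ is independent of $W_j$. The function
$w\mapsto P(wv_j+X-W_jv_j\in K)$ is even, and it is log-concave by (F1). Hence it is
non-increasing in $|w|$. If $f$ denotes the average of these functions over $j$, then
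\[
D(s)=(1-u(s))\big\{E[f(\xi)\mid|\xi|\le s]-Ef(\xi)\big\}.
\]
The expression in braces is nonnegative and non-increasing in $s$. Since
$u(t)\le1/2$, we get $D(s)\le2D(t)\le2E|N(t)|$ for $s\ge t$. Also $D(s)\le u(s)$.
Splitting the integral at $T_1$ gives $m(t)\le2T_1^2E|N(t)|+m(t)/2$. Thus
$\ds(t)\lesssim m(t)\lesssim E|N(t)|$.

\emph{Part (ii).} The event $\Omega=\{\max_j|W_j|\le T_1\}$ has probability at least
$1-1/p$. Consider the grid formed by $T$, $T_1$ and the points $\sqrt n\le T_1$,
$n=0,1,\dots$. It has at most $C\ell$ points. By (\ref{eq:mono}), consecutive grid
points $s<s'$ satisfy $\ds(s)\lesssim\ds(s')$. Since $M_I$ and $\ds$ are
non-increasing, bounds at the grid points extend to the intervals between them.

By Markov's inequality and a union bound, $M_I(t)\lesssim\epsilon^{-1}\ds(t)$ at all
grid points with probability at least $1-\epsilon$. On $\Omega$, for $t\ge T_1$, we
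have $M_I(t)\le u(t)\lesssim\ds(t)$. This proves the claim for the first event.

On $\Omega$, for $t\le T$, we have $M(t)\ge|N(T_1)|=u(T_1)$. Hence (\ref{eq:S}) gives
\[
|S_t-ES_t|\le T_1^2M(t)/2+e^{-T_1^2/2}\lesssim M(t).
\]
By Lemma~\ref{lem:convex} and a union bound, $\epsilon\,\ds(t)\lesssim|S_t-ES_t|$ at
all grid points in $[0,T]$ with probability at least $1-\epsilon$. Thresholds
$t\ge T$ are covered by (\ref{eq:far}). This proves the claim for the second event.

\subsection{Proof of Lemma \ref{lem:mono}}

The case $s=t$ is trivial. For $s<t$, put $a=s/t$ and
$\tilde W_j=\langle v_j,aX+\sqrt{1-a^2}X'\rangle$. Then $\tilde W$ has the law of $W$,
and
\[
P(|\tilde W_j|>t\mid X)\ge\bar\Phi\Big(\frac{t-as}{\sqrt{1-a^2}}\Big)1\{|W_j|>s\}
=\bar\Phi\big(\sqrt{t^2-s^2}\big)1\{|W_j|>s\}.
\]
The conditional Jensen inequality and the monotonicity of $[\,\cdot\,]$ give
$\ds(t)\ge\bar\Phi(\sqrt{t^2-s^2})\,\ds(s)$. Since $\bar\Phi(x)e^{x^2/2}$ is
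decreasing, $\bar\Phi(\sqrt{t^2-s^2})\ge\bar\Phi(t)e^{s^2/2}$. The last claim in
(\ref{eq:mono}) follows by taking $s=0$, because $\ds(0)\ge p^{-1/2}$ and
$\bar\Phi(T)=1/(4p)$.

\subsection{Proof of Lemma \ref{lem:upper}}

We compare mean absolute deviations with smoothed Hessians. This is in the spirit of
Meyer's inequalities \citep[Section 1.5]{Nualart06}, and it uses a standard covariance
interpolation \citep[see][]{HPS98}. We prove the $L^1$ form that we need.

\emph{Step 1: smoothed Hessians.} Let $0<a<1$ and $\sigma=\sqrt{1-a^2}$. For
$F:\mathbb R^p\to\mathbb R^k$ of polynomial growth, define
\[
\cH_aF(x)=\sigma^{-2}E\big[F(ax+\sigma X')\otimes(X'X'^\top-\mathrm{Id})\big]
=a^{-2}\nabla_x^2\,EF(ax+\sigma X').
\]
The variables $(X_i'^2-1)/\sqrt2$ and $X_i'X_j'$, $i<j$, are orthonormal. Bessel's
inequality, applied to each coordinate of a function $G$, gives
\begin{equation}\label{eq:bessel}
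\|\cH_aG(x)\|\le\sqrt2\,\sigma^{-2}\qquad\text{if }|G|\le1.
\end{equation}
If $F(x)=p^{-1}\sum_{j\in I}h(\langle v_j,x\rangle)$, then decomposing $X'$ along
$v_j$ gives
\begin{equation}\label{eq:ridge}
\cH_aF(X)=p^{-1}\sum_{j\in I}h_a(W_j)\otimes v_jv_j^\top,\qquad
h_a(w)=\sigma^{-2}E[h(aw+\sigma\xi)(\xi^2-1)].
\end{equation}
The squared norm of this array is
$p^{-2}\sum_{i,j\in I}\Sigma_{ij}^2\langle h_a(W_i),h_a(W_j)\rangle$. Hence
$\|\cH_aF(X)\|\le[(|h_a(W_j)|)_{j\le p}]$.

\emph{Step 2: interpolation.} Let $F$ be bounded and even, and put
$X_\rho=\rho X+\sqrt{1-\rho^2}X'$. We claim that, for $0<\rho_0<1$,
\begin{equation}\label{eq:interp}
E|F(X)-EF|\le E|F(X)-F(X_{\rho_0})|
+\sqrt2\int_0^{\rho_0}E\|\cH_{\sqrt\rho}F(X)\|\,d\rho .
\end{equation}
Let $G=(F-EF)/|F-EF|$, with $0/0=0$. Let $F_n$ and $G_n$ be the Hermite components
of degree $n$. Then
\[
\psi(\rho):=E\langle F(X_\rho),G(X)\rangle=\sum_{n\ge0}\rho^nE\langle F_n,G_n\rangle .
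\]
The left side of (\ref{eq:interp}) is $\psi(1)-\psi(0)$, and the first term on the
right bounds $\psi(1)-\psi(\rho_0)$. Since $F$ is even, $\psi'(0)=0$. We have
$\cH_aF=\sum_na^{n-2}\nabla^2F_n$ and
$E\langle\nabla^2F_n,\nabla^2G_n\rangle=n(n-1)E\langle F_n,G_n\rangle$, and terms of
different degrees are orthogonal. Therefore, by (\ref{eq:bessel}),
\[
\psi''(\rho)=E\langle\cH_{\sqrt\rho}F(X),\cH_{\sqrt\rho}G(X)\rangle
\le\frac{\sqrt2}{1-\rho}\,E\|\cH_{\sqrt\rho}F(X)\|.
\]
The formula $\psi(\rho_0)-\psi(0)=\int_0^{\rho_0}(\rho_0-\rho)\psi''(\rho)\,d\rho$
now proves (\ref{eq:interp}).

\emph{Step 3: one dyadic level.} Put $n_0=\lceil2\log_2p\rceil$. For $0\le n\le n_0$,
split $(t,\infty)$ into $k=2^n\le2p^2$ left-open intervals $J_1,\dots,J_k$ with
$P(|\xi|\in J_i)=u(t)/k$. Let $h(w)=(1\{|w|\in J_i\})_{i\le k}$ and
$F^{(n)}(x)=p^{-1}\sum_{j\in I}h(\langle v_j,x\rangle)$. We apply (\ref{eq:interp})
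with $\rho_0=1-p^{-8}$.

For two standard normal variables with correlation $\rho_0$, the half-sum and
half-difference are independent. Conditioning on the half-difference shows that a
given point lies between the two variables with probability at most
$\sqrt{1-\rho_0}=p^{-4}$. The function $h$ has at most $2k$ points of discontinuity.
So the first term in (\ref{eq:interp}) is at most $Cp^{-2}$.

For the second term, note that $|h(w)|=1\{|w|>t\}$. By the Cauchy--Schwarz
inequality, $|aw+\sigma\xi|>t$ implies $\xi^2>t^2-w^2$. Hence
\[
|h_a(w)|\le\sigma^{-2}E\big[(1+\xi^2)1\{\xi^2>t^2-w^2\}\big]
\le C(1+t)\sigma^{-2}g(w),
\]
where
\[
g(w)=e^{-(t^2-w^2)_+/2}=e^{-t^2/2}+\int_0^ts\,e^{(s^2-t^2)/2}1\{|w|>s\}\,ds.
\]
The triangle inequality for $[\,\cdot\,]$ and (\ref{eq:mono}) show that the
expectation of $[(g(W_j))_j]$ is at most
\[
e^{-t^2/2}\ds(0)+\int_0^ts\,e^{(s^2-t^2)/2}\ds(s)\,ds\lesssim\ds(t).
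\]
By Step 1, $E\|\cH_{\sqrt\rho}F^{(n)}(X)\|\lesssim\ds(t)/(1-\rho)$. Since
$\int_0^{\rho_0}(1-\rho)^{-1}d\rho=8\ell$ and $p^{-2}\le4\ds(t)$, we conclude that
$E|F^{(n)}(X)-EF^{(n)}|\lesssim\ds(t)$.

\emph{Step 4: chaining.} This is the Rademacher--Menshov argument. If $s$ is an
endpoint at level $n_0$, then $(s,\infty)$ is a disjoint union of at most one interval
from each level. Between consecutive endpoints, the exceedance count is monotone and
$u$ changes by at most $p^{-2}$. Thus
\[
M_I(t)\le p^{-2}+\sum_{n=0}^{n_0}|F^{(n)}(X)-EF^{(n)}|.
\]
Taking expectations proves the lemma.

\subsection{Proof of Lemma \ref{lem:convex}}

Apply (\ref{eq:ridge}) with $h(w)=(|w|-t)_+^2/2$ and $\sigma=1/T$. Two integrations by
parts give $h_a(w)=P(|aw+\sigma\xi|>t)$. Since $1-a\le\sigma^2$ and $t\sigma\le1$, we
have $h_a(w)\ge\bar\Phi(1)1\{|w|>t\}$. Hence $\bar\Phi(1)R(t)\le\|\cH_aS_t(X)\|$.

Let $B=\cH_aS_t(X)/\|\cH_aS_t(X)\|$ and $\zeta=\langle B,X'X'^\top-\mathrm{Id}\rangle$.
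Given $X$, the variable $\zeta$ has the law of $\sum_i\lambda_i(\xi_i^2-1)$, where
$\sum_i\lambda_i^2=1$ and the $\xi_i$ are independent standard normal. So $E\zeta=0$,
and the chi-square moment generating function gives $Ee^{|\zeta|/4}\le C$. The vector
$aX+\sigma X'$ is standard normal, and $\mathrm{Var}\,S_t\le E\xi^4/4<1$. Thus, for any
$y>0$,
\begin{align*}
\bar\Phi(1)\ds(t)&\le T^2E\big[\{S_t(aX+\sigma X')-ES_t\}\zeta\big]\\
&\le T^2\Big\{y\,m(t)+\big(E\zeta^21\{|\zeta|>y\}\big)^{1/2}\Big\}
\le T^2y\,m(t)+CT^2e^{-y/16}.
\end{align*}
Take $y$ to be a large universal multiple of $\ell$. By (\ref{eq:mono}), the last term
is then at most half of the left side. This proves $\ds(t)\lesssim m(t)$.

The second claim uses the log-concavity of the distribution function of a convex
function, an idea that also underlies \cite{PV18}. By (F1), $H(y)=P(S_t-ES_t<y)$ is
log-concave. Write $m=m(t)$ and $\beta=H(\epsilon m)-H(-\epsilon m)$, and suppose that
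$\beta>0$. If $H(-\epsilon m)>0$, then $\log H$ increases by at least $\beta$ over
$[-\epsilon m,\epsilon m]$. Concavity gives
\[
H(-\epsilon m-y)\le e^{-\beta y/(2\epsilon m)},\qquad y\ge0.
\]
This also holds if $H(-\epsilon m)=0$. Therefore
\[
\frac m2=\int_{-\infty}^0H(y)\,dy\le\epsilon m+\frac{2\epsilon m}\beta
\le\frac{3\epsilon m}\beta,
\]
and $P(|S_t-ES_t|<\epsilon m)\le\beta\le6\epsilon$.

\subsection{Proof of Theorem \ref{thm:decay}}

For $T\le s\le t$, both inequalities follow from (\ref{eq:far}). The case $s<T<t$
follows by multiplying the bounds for $(s,T)$ and $(T,t)$. So let $0\le s\le t\le T$.
The left inequality follows from (\ref{eq:mono}), and we prove the right one.

Put $s'=s-1/T$ and $\lambda=2\ds(s')$. If $s'<0$, every index exceeds $s'$, and
$R(s')=\ds(s')=\ds(0)$. Since $s^2-(s'_+)^2\le2$, (\ref{eq:mono}) gives
$\lambda\lesssim\ds(s)$. For $\tau\ge0$, define
\[
Q_i(\tau)=p^{-1}\sum_j\Sigma_{ij}^21\{|W_j|>\tau\},\qquad
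\Psi(\tau)=E\Big(p^{-1}\sum_i1\{|W_i|>\tau\}\min\{Q_i(\tau),\lambda\}\Big).
\]
Without the truncation at $\lambda$, $\Psi(\tau)$ would be $ER(\tau)^2$. The
truncation limits the contribution of rare large clusters.

\emph{Step 1: $\ds(t)\le\sqrt{\Psi(t)}+\Psi(t)/\lambda$.} Split $\{i:|W_i|>t\}$ into
the set $J$ where $Q_i(t)\le\lambda$ and the remaining set $J'$. We have
$[1_J]^2\le p^{-1}\sum_{i\in J}Q_i(t)$, which has mean at most $\Psi(t)$. We also have
$[1_{J'}]\le|J'|/p$, which has mean at most $\Psi(t)/\lambda$. The claim follows from
$R(t)\le[1_J]+[1_{J'}]$.

\emph{Step 2: $\Psi(t)\le e^{(s^2-t^2)/2}\Psi(s)$.} Fix $i$ and write
$W_j=\Sigma_{ij}W_i+Y_j$, where $(Y_j)_j$ is independent of $W_i$. Let
$f_\tau(w)=E[\min\{Q_i(\tau),\lambda\}\mid W_i=w]$. Since $|\Sigma_{ij}|\le1$,
\[
|\Sigma_{ij}(w+t-s)+Y_j|>t\quad\text{implies}\quad|\Sigma_{ij}w+Y_j|>s.
\]
Hence $f_t(w+t-s)\le f_s(w)$. For $w\ge s$, we also have
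$\phi(w+t-s)\le e^{(s^2-t^2)/2}\phi(w)$. Consequently,
\[
2\int_t^\infty f_t(w)\phi(w)\,dw\le e^{(s^2-t^2)/2}\cdot2\int_s^\infty f_s(w)\phi(w)\,dw.
\]
The functions $f_\tau$ are even, so averaging over $i$ proves the claim.

\emph{Step 3: $\Psi(s)\lesssim\lambda^2$.} Let $K$ be the set of values of $X$ at which
$R(s')\le\lambda$. By Markov's inequality, $P(X\in K)\ge1/2$. By (F2), outside an event
of probability at most $p^{-2}$, we can write $X=x_0+z$ with $x_0\in K$ and
$|z|\le2\sqrt\ell$. Split $\mathcal E=\{j:|W_j|>s\}$ into
\[
\mathcal E_0=\{j\in\mathcal E:|\langle v_j,z\rangle|\le1/T\},\qquad
\mathcal E_1=\mathcal E\setminus\mathcal E_0.
\]
Each $j\in\mathcal E_0$ satisfies $|\langle v_j,x_0\rangle|>s'$, so
$[1_{\mathcal E_0}]\le\lambda$. By the Cauchy--Schwarz inequality for the Frobenius
inner product,
\[
p^{-1}\sum_{i\in\mathcal E_0}Q_i(s)
=p^{-2}\sum_{i\in\mathcal E_0}\sum_{j\in\mathcal E}\Sigma_{ij}^2
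\le[1_{\mathcal E_0}]\,[1_{\mathcal E}]\le\lambda R(s).
\]
For the other set,
\[
\frac{|\mathcal E_1|}p\le T^2z^\top\Big(p^{-1}\sum_{j\in\mathcal E}v_jv_j^\top\Big)z
\le T^2|z|^2R(s)\le16\ell^2R(s).
\]
So the random variable in the definition of $\Psi(s)$ is at most
$(1+16\ell^2)\lambda R(s)$. On the exceptional event, it is at most $\lambda$. Since
$p^{-2}\le4\ds(s)\le2\lambda$,
\[
\Psi(s)\le(1+16\ell^2)\lambda\,\ds(s)+\lambda p^{-2}\lesssim\lambda^2.
\]

The three steps give
$\ds(t)\lesssim e^{(s^2-t^2)/4}\lambda\lesssim\{u(t)/u(s)\}^{1/2}\ds(s)$.

\subsection{Proof of Theorem \ref{thm:profile}}\label{sec:construct}

Let $d_p(q)=-\log\ds(t_q)/\ell$. We have $u(t_q)=p^{-q+o(1)}$ uniformly on $[0,1]$. By
Theorem~\ref{thm:decay}, uniformly in $q<q'$,
\[
(q'-q)/2-o(1)\le d_p(q')-d_p(q)\le q'-q+o(1).
\]
Since $u(t_1)/u(T)=p^{o(1)}$, the same theorem and (\ref{eq:far}) give $d_p(1)\to1$. A
diagonal argument over rational $q$ produces a convergent subsequence. The display
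shows that any pointwise limit is uniform and lies in $\mathcal D$.

Conversely, let $d\in\mathcal D$ and $J=\lceil\ell\rceil$. For $k=1,\dots,J$, put
$q_k=k/J$ and form a group of
\[
n_k=\lfloor p^{q_k}/J\rfloor\ \text{ blocks, each of size }\
m_k=\lfloor p^{1-d(q_k)}\rfloor .
\]
Since $d(q_k)\ge q_k$, each group uses at most $p/J$ indices. Let the remaining indices
be blocks of size one. Variables in the same block are identical, and different blocks
are independent.

Let $B_k$ be the number of blocks in group $k$ that exceed $t_q$ in absolute value. Then
$EB_k\le p^{q_k-q}$ and $E\sqrt{B_k}\le\min\{EB_k,\sqrt{EB_k}\}$. Therefore
\[
\ds(t_q)\le p^{-(1+q)/2}+\sum_{k=1}^Jp^{-d(q_k)}\min\{p^{q_k-q},p^{(q_k-q)/2}\}
\le(J+1)p^{-d(q)},
\]
where the last step uses (\ref{def:D}). For $q>0$, take $k=\lceil qJ\rceil$. Then
$n_ku(t_q)=p^{o(1)}$, so
\[
\ds(t_q)\ge(m_k/p)P(B_k\ge1)=p^{-d(q)+o(1)}.
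\]
The lower bound at $q=0$ follows from $\ds(0)\ge\ds(t_q)$ by letting $q\downarrow0$.

\subsection{Proof of Theorem \ref{thm:boundary}}\label{sec:proofboundary}

Put $b(t)=c_{p,\delta}\delta(t)$. By (\ref{calib}) and (\ref{eq:quantile}), uniformly
in $t>0$ and $\delta$,
\begin{equation}\label{eq:band}
b(t)\ge p^{-o(1)}\ds(t).
\end{equation}
Write $\bar F_p(t)-u(t)=N(t)+U(t)-U_0(t)$, where
\[
U(t)=p^{-1}\sum_{j\in I_1}1\{|W_j+A|>t\},\qquad
U_0(t)=p^{-1}\sum_{j\in I_1}1\{|W_j|>t\}.
\]

\emph{Failure criterion.} Suppose that, for some $q>r$, we have $b(t)\ge(1+\ell)\pi$
for all $t\le t_q$. The event $\{V_{p,\delta}\le c_{p,\delta}/(1+1/\ell)\}$ has
probability at least $1-\alpha$. On it, the numerator of $\hat\pi_\delta$ in
(\ref{def:est}) is at most $U(t)-b(t)/(1+\ell)$. This is at most $0$ for $t\le t_q$,
and at most $U(t_q)$ for $t>t_q$. Hence $\hat\pi_\delta\le U(t_q)/(1-u(t_q))$ on that
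event. Since $t_q-A\to\infty$, Markov's inequality gives $U(t_q)=o_P(\pi)$. Thus
$P(\hat\pi_\delta\le\epsilon\pi)\ge1-\alpha-o(1)$.

\emph{Success criterion.} Suppose that $b(t_q)\le p^{-\gamma'}$ for some $0<q<r$ and
$\gamma'>\gamma$. By (\ref{eq:band}) and Theorem~\ref{thm:fluct}(i), $N(t_q)=o_P(\pi)$.
Since $t_q\to\infty$ and $A-t_q\to\infty$, Markov's inequality gives
$U_0(t_q)=o_P(\pi)$ and $\pi-U(t_q)=o_P(\pi)$. Taking $t=t_q$ in (\ref{def:est}) gives
$\hat\pi_\delta\ge(1-o_P(1))\pi$.

\emph{Part (i).} Choose $q\in(r,r_\Sigma(\gamma))$. Then $d(q)<\gamma$, and
(\ref{eq:band}) verifies the failure criterion. For the discretized estimators
mentioned after the theorem, $b(t)\ge E|N(t)|$ at each threshold used. So
(\ref{eq:band}) follows from Theorem~\ref{thm:fluct}(i). By Markov's inequality, the
event in the failure criterion has probability at least $1-\alpha(1+1/\ell)$, and the
same argument applies.

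\emph{Part (ii).} For $\delta=\ds$ we have $\Lambda_\delta=1$, so
$b(t_q)=p^{-d(q)+o(1)}$. If $r>r_\Sigma(\gamma)$, the success criterion holds for any
$q$ strictly between $r_\Sigma(\gamma)$ and $\min\{r,1\}$. By (\ref{eq:quantile}),
$L_p^2$ is calibrated. Apply Theorem~\ref{thm:fluct}(ii) with $I=I_0$ and
$\epsilon=1/L_p$. With probability at least $1-1/L_p-1/p$, for all $t$,
\[
\bar F_p(t)\le\pi+(1-\pi)u(t)+N_{I_0}(t)\le u(t)+\pi(1-u(t))+L_p^2\ds(t).
\]
On this event $\hat\pi_\delta\le\pi$.

\emph{Part (iii).} Let $\delta=\bar\Phi^{\,\theta}$ and
$e_\theta=\min_{0\le q\le1}\{d(q)-\theta q\}$. For $t\ge t_1$,
\[
\ds(t)/\delta(t)\le2u(t)^{1-\theta}\le2p^{-(1-\theta)}\le2p^{-e_\theta}.
\]
Together with the uniform convergence in Theorem~\ref{thm:profile}, this gives
$\Lambda_\delta=p^{-e_\theta+o(1)}$. Hence $b(t_q)=p^{-e_\theta-\theta q+o(1)}$ for
every $q>0$, and the two criteria give the boundary $r_\theta$. By (\ref{def:D}),
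$e_{1/2}=\eta/2$ and $e_1=0$. The estimator $\hat\pi_{adap}$ succeeds if either of its
members does. Below both of their boundaries, it is at most $\epsilon\pi$ with
probability at least $1-2\alpha-o(1)$.

\subsection{Proof of Theorem \ref{thm:all}}

The argument reduces the problem to one observation per block; see \cite{HJ08} for a
related loss of effective sample size under strong dependence. Take the matrices of
Section~\ref{sec:construct}. Put $q=r_\Sigma(\gamma)$. Since $q>0$, we have
$d(q)=\gamma$. Let $k=\lceil qJ\rceil$, and let $I_1$ be a uniformly chosen block of
group $k$. Then $\pi=m_k/p=p^{-\gamma+o(1)}$ and $n_k=p^{q+o(1)}$.

The likelihood ratio of this mixture to the model without signals is
\[
\mathcal L=n_k^{-1}\sum_{i=1}^{n_k}e^{A\xi_i-A^2/2},
\]
where $\xi_i$ is the observed value of block $i$. Choose $\beta\in(1,2]$ with
$\beta r<q$. In the model without signals, (F3) gives
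\[
E|\mathcal L-1|^\beta\le2n_k^{1-\beta}\big(1+e^{\beta(\beta-1)A^2/2}\big)
=p^{(\beta-1)(\beta r-q)+o(1)}\to0.
\]
So the total variation distance between the two laws tends to zero. The average of
$P(\hat\pi>0)$ over the blocks is therefore at most $\alpha+o(1)$, and some block
satisfies the same bound.

\subsection{Proof of Theorem \ref{thm:two}}

\emph{Part (i).} Inverting (\ref{eq:sandwich}) gives
\[
\max\{0,\gamma-\eta/2,2\gamma-1\}\le r_\Sigma(\gamma)\le r_{adap}(\gamma).
\]
Also $r_{adap}(\gamma)\le2(\gamma-\eta/2)_+$, which proves the claim.

\emph{Part (ii).} Let $\rho_p=\max_{i\ne j}|\Sigma_{ij}|$. If $i\ne j$ and both $|W_i|$
and $|W_j|$ exceed $t$, then one of the four variables $\pm W_i\pm W_j$ exceeds $2t$.
Each has variance at most $2(1+\rho_p)$. Hence
\[
\ds(t)^2\le ER(t)^2\le\frac{u(t)}p
+4\,\ds(0)^2\,\bar\Phi\Big(t\sqrt{2/(1+\rho_p)}\Big).
\]
It follows that $d(q)\ge\min\{(1+q)/2,\ \eta/2+q/(1+\rho_*)\}$. By
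(\ref{eq:sandwich}), equality holds when $\rho_*=0$. Inverting gives the bound on
$r_\Sigma$. The remaining claims follow because $r_{adap}(\gamma)=2\gamma-\eta$ for
$\eta/2<\gamma\le\eta$.

\emph{Part (iii).} Fix $\kappa'\in(\kappa,2)$, and consider the $k+1$ numbers
\[
h=\frac14\Big(\frac{2-\kappa'}4\Big)^n,\qquad n=0,\dots,k.
\]
For each $h$, take equal correlation $p^{h-1/2}$, and take
$\lceil p^{1-\gamma_h}\rceil$ signals, where $\gamma_h=1/2+h$. By the proof of (ii),
the profile is
\[
d_h(q)=\min\{1/2-h+q,\ (1+q)/2\},
\]
and $r_\Sigma(\gamma_h)=2h$. Put $q_h=2\kappa'h<1$.

Say that $\delta_i$ \emph{serves} $h$ at dimension $p$ if its band in this model
satisfies $b(t_{q_h})<(1+\ell)\pi$. In that case, (\ref{eq:band}) shows that for any
other number $h'$ in the list,
\[
\frac{\delta_i(t_{q_h})}{\delta_i(t_{q_{h'}})}\le p^{\,d_h(q_{h'})-\gamma_h+o(1)}.
\]
Suppose that $\delta_i$ serves two numbers $h'<h$. Multiplying the two resulting
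inequalities gives
\begin{align*}
-o(1)&\le\{d_h(q_{h'})-\gamma_h\}+\{d_{h'}(q_h)-\gamma_{h'}\}\\
&\le(2\kappa'h'-2h)+(\kappa'h-h')\le3h'-(2-\kappa')h\le-(2-\kappa')h/4 .
\end{align*}
This is impossible for large $p$. So each of the $k$ functions serves at most one of
the $k+1$ numbers, and some fixed $h$ is served by none of them along a subsequence.
Since $r=2\kappa h<q_h$, the failure criterion of Section~\ref{sec:proofboundary}
applies to every $\delta_i$ along that subsequence. Hence
$P(\max_i\hat\pi_{\delta_i}\le\epsilon\pi)\ge1-k\alpha-o(1)$ there.

\end{document}
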